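# The exact contraction threshold for quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Unique solvability of a quasi-variational inequality in a Hilbert space is usually obtained from strong (pseudo)monotonicity and Lipschitz continuity of the operator $F$, together with a bound on the Lipschitz constant $\ell$ of the projections onto the constraint sets. We determine the exact requirement. We attach to $F$ a number $\delta(F)\in[0,1]$ and prove, for $0<\delta\le1$, that the problem is uniquely solvable for all constraint mappings with $\ell<\delta$ if and only if $F$ has a zero and $\delta(F)\ge\delta$. In dimension at least three $F$ is arbitrary; in lower dimensions we assume continuity. For Lipschitz strongly pseudomonotone $F$ and constraint sets with a common point, we prove existence below a second threshold. In infinite dimensions this threshold is exact for compact perturbations of coercive linear operators, and no bound on the Lipschitz constant of the sets in the Hausdorff distance can replace it. Finally, a Banach space on which some operator gives uniqueness for all slowly moving sets is isomorphic to a Hilbert space.

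**Keywords** Quasi-variational inequalities · Parametric variational inequalities · Strongly pseudomonotone · Quasisymmetric mappings

**Mathematics Subject Classification** 47J20 · 49J40 · 47H05 · 46C15

## 1 Introduction and preliminaries

Let $H\neq\{0\}$ be a real Hilbert space, let $F:H\to H$, and let $K:H\rightrightarrows H$ have nonempty closed convex values. The quasi-variational inequality (QVI) asks for $x^*\in K(x^*)$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in K(x^*).\tag{1.1}$$

If $K$ has the constant value $A$, this is a variational inequality, denoted by $\mathrm{VI}(F,A)$. The mapping $F$ is *$\gamma$-strongly pseudomonotone* on a set $C$, where $\gamma>0$, if for $x,y\in C$

$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2.\tag{1.2}$$

Problem (1.1) goes back to Bensoussan and Lions [4]. In the absence of compactness, the usual hypothesis on $K$ concerns the metric projections:

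$$\|P_{K(x)}[z]-P_{K(y)}[z]\|\le\ell\|x-y\|\quad\forall x,y,z\in H.\tag{1.3}$$

It holds for a *moving set* $K(x)=c(x)+K_0$ with $\ell$-Lipschitz $c$. Following Noor and Oettli [19], Nesterov and Scrimali proved part (a) of the next theorem. Part (b) is due to Wachsmuth.

**Theorem 1.1** [16,20] *Let $F$ be $\gamma$-strongly monotone and $L$-Lipschitz. Then (1.1) has exactly one solution in each of the following cases.*

(a) *$K$ satisfies (1.3) with $\ell<\gamma/L$.*

(b) *$F$ is the gradient of a convex function and $K$ is a moving set with $\ell<2\sqrt{\gamma L}/(\gamma+L)$.*

Linear examples in [20] show that neither bound can be raised for the whole class concerned. Nguyen and Qin [18] proved a result of type (a) for strongly pseudomonotone mappings. Extending work of Kočvara and Outrata [11], Nguyen then obtained existence in $\mathbb R^n$ without (1.3).

**Theorem 1.2** [17] *Let $H=\mathbb R^n$. Problem (1.1) is solvable if, for some nonempty closed convex set $C$,*

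(i) *$K(C)\subset C$;*

(ii) *$F$ is Lipschitz and strongly pseudomonotone on $C$;*

(iii) *the sets $K(x)$, $x\in C$, have a common point;*

(iv) *$x\mapsto P_{K(x)}[z]$ is continuous on an open set containing $C$, for every $z$.*

These results leave two questions. For which operators, and up to which $\ell$, does (1.3) give unique solvability? And what remains of Theorem 1.2 in infinite dimensions? The constants $\gamma$ and $L$ do not answer the first question.

**Example 1.1** The mapping $F(x)=(5^{-\|x\|^2}+\frac16)(x_1,2x_2)$ on $\mathbb R^2$ is the leading example of [17]. Its constants satisfy $\gamma\le1/6$ and $L\ge\|F'(0)\|=7/3$, so $\gamma/L\le1/14$. Its true threshold will turn out to be $2\sqrt2/3\approx0.94$.

The mapping $F(x)=\|x\|^2x-f$, which on $H^1_0$ is a degenerate Kirchhoff operator, is neither Lipschitz nor strongly monotone. We shall see that it gives unique solvability whenever $\ell<\sqrt3/2$.

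For an arbitrary mapping $F$, put

$$\omega_F(x,y)=\min\{\|y-x-e\|:\ \langle F(x),e\rangle\ge0\ge\langle F(y),e\rangle\},\qquad \delta(F)=\inf_{x\ne y}\frac{\omega_F(x,y)}{\|x-y\|}.$$

The function $\omega_F$ is symmetric, and $0\le\delta(F)\le1$. For $0<\delta\le1$, the inequality $\delta(F)\ge\delta$ says that

$$\langle F(x),e\rangle\ge0\ \text{ and }\ \|y-x-e\|<\delta\|y-x\|\quad\Rightarrow\quad\langle F(y),e\rangle>0.\tag{1.4}$$

Since $e$ can be rescaled, the second premise may be replaced by $\angle(y-x,e)<\arcsin\delta$. The case $e=y-x$ is strict pseudomonotonicity. Condition (1.4) requires it to persist when the test direction is tilted.

Our main result, Theorem 2.2, shows that $\delta(F)$ is the exact threshold for unique solvability under (1.3) for every $F$ with a zero. Continuity of $F$ is assumed only when $\dim H\le2$. Theorem 2.3 extends Theorem 1.2 to Hilbert spaces under a further inequality, which holds automatically in $\mathbb R^n$. Theorem 2.4 shows that this inequality gives the exact existence threshold when $F$ is in addition a compact perturbation of a coercive linear operator. Theorems 2.5 and 2.6 show that the theory extends neither to Hausdorff contractions in infinite dimensions nor to Banach spaces that are not isomorphic to a Hilbert space.

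Exactness always refers to the class of all $K$ with a given $\ell$. A particular $K$ may behave well beyond the threshold, for instance because of an order structure [6]. For a recent discussion of regularity assumptions for QVIs, see [8].

Condition (1.4) is a pseudomonotone counterpart of *$\delta$-monotonicity*,

$$\langle F(y)-F(x),y-x\rangle\ge\delta\|F(y)-F(x)\|\,\|y-x\|,\tag{1.5}$$

which Kovalev [12] studied in quasiconformal geometry. For a bounded coercive linear operator $Q$, the best constant in (1.5) is Gustafson's cosine [7],

$$\cos Q=\inf_{\|h\|=1}\frac{\langle Qh,h\rangle}{\|Qh\|}.$$

We end the section with the tools we need. Standard facts on projections, normal cones $N_A$ and nonexpansive mappings can be found in [3].

**Theorem 1.3** [10, Theorem 2.1] *If $F$ is continuous and strongly pseudomonotone on a nonempty closed convex set $A$, then $\mathrm{VI}(F,A)$ has exactly one solution.*

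For a nonempty bounded set $B$, let $\beta(B)$ be the supremum of the numbers $r\ge0$ such that $B$ contains a sequence with all mutual distances at least $r$.

**Theorem 1.4** (Darbo's theorem for $\beta$; see [1, Chapter II]) *Let $T$ be a continuous self-mapping of a nonempty bounded closed convex set $M$. If there is $\kappa<1$ with $\beta(T(B))\le\kappa\beta(B)$ for all nonempty $B\subset M$, then $T$ has a fixed point.*

**Lemma 1.1** [5] *In an infinite-dimensional Hilbert space there is a Lipschitz retraction $R$ of the closed unit ball onto the unit sphere.*

If $R$ is $k$-Lipschitz, then $2=\|R(v)-R(-R(v))\|\le k\|v+R(v)\|$. Hence

$$\|v+R(v)\|\ge2/k\quad\text{whenever }\|v\|\le1.\tag{1.6}$$

## 2 Main results

We first compute how the solution of a variational inequality depends on its constraint set. The results on (1.1) are then derived from this computation.

### 2.1 Parametric variational inequalities

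For nonempty closed convex sets $A$ and $B$, let

$$D(A,B)=\sup_{z\in H}\|P_A[z]-P_B[z]\|\in[0,\infty].$$

Thus (1.3) reads $D(K(x),K(y))\le\ell\|x-y\|$. We have $P_{A+w}[z]-P_A[z]=(I-P_A)[z]-(I-P_A)[z-w]$, and $I-P_A$ is nonexpansive. Therefore $D(A,A+w)\le\|w\|$.

**Theorem 2.1** *For every mapping $F:H\to H$ and all $x,y\in H$,*

$$\omega_F(x,y)=\min\{D(A,B):\ x\text{ solves }\mathrm{VI}(F,A),\ y\text{ solves }\mathrm{VI}(F,B)\}.\tag{2.1}$$

**Proof** We first show that if $D=D(A,B)$ is finite, $p\in N_A(x)$ and $q\in N_B(y)$, then

$$\langle p-q,y-x\rangle\le D\|p-q\|.\tag{2.2}$$

For $t>0$ let $y_t=P_A[y+tq]$. Since $y=P_B[y+tq]$, we have $\|y_t-y\|\le D$. Also $q+(y-y_t)/t\in N_A(y_t)$. Monotonicity of $N_A$ gives

$$\langle p-q,y_t-x\rangle\le t^{-1}\langle y-y_t,y_t-x\rangle\le t^{-1}D(D+\|y-x\|).$$

Adding $\langle p-q,y-y_t\rangle\le D\|p-q\|$ and letting $t\to\infty$ proves (2.2).

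The cone $\Gamma=\{tF(y)-sF(x):s,t\ge0\}$ is closed and convex, and its polar is

$$\Gamma^\circ=\{e:\langle F(x),e\rangle\ge0\ge\langle F(y),e\rangle\}.$$

Moreau's decomposition gives $y-x=w+e$ with $w\in\Gamma$, $e\in\Gamma^\circ$, $\langle w,e\rangle=0$ and $\|w\|=\omega_F(x,y)$. Write $w=tF(y)-sF(x)$ with $s,t\ge0$.

Suppose that $x$ solves $\mathrm{VI}(F,A)$, that $y$ solves $\mathrm{VI}(F,B)$, and that $D(A,B)<\infty$. Then (2.2) applies to $p=-sF(x)$ and $q=-tF(y)$. It gives $\|w\|^2\le D(A,B)\|w\|$, so $\omega_F(x,y)\le D(A,B)$.

For equality, take the segments $A=[x,x+e]$ and $B=[y-e,y]=A+w$. As $e\in\Gamma^\circ$, the points $x$ and $y$ solve the respective problems, and $D(A,B)\le\|w\|$. □

**Remark 2.1** Let $\delta(F)>0$. By (2.1), solutions $x$ of $\mathrm{VI}(F,A)$ and $y$ of $\mathrm{VI}(F,B)$ satisfy

$$\|x-y\|\le D(A,B)/\delta(F).\tag{2.3}$$

For each such $F$, no smaller constant works for all $A$ and $B$.

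Solvability normally requires some continuity of $F$. In dimension three, (1.4) supplies it. The analogous phenomenon for (1.5) was found in [12].

**Lemma 2.1** *Let $F:\mathbb R^3\to\mathbb R^3$ satisfy $F(x_0)=0$ and $\delta=\delta(F)>0$. Then $F$ has no other zero, and $\nu=F/\|F\|$ is continuous on $\mathbb R^3\setminus\{x_0\}$.*

**Proof** For $z\ne x_0$, the inequality $\omega_F(x_0,z)\ge\delta\|z-x_0\|$ means that $F(z)\ne0$ and $\langle\nu(z),z-x_0\rangle\ge\delta\|z-x_0\|$.

Fix $x\ne x_0$, and put $a=x-x_0$ and $\theta=\arcsin\delta$. Let $N$ be the compact set of all limits of $\nu(x_j)$ with $x_j\to x$. It contains $\nu(x)$, and we must show that it is a singleton. All $p\in N$ satisfy $\langle p,a\rangle\ge\delta\|a\|$, so any two distinct elements of $N$ are linearly independent.

Apply (1.4) to the points $x_j$ and $x+d$ and to the vector $e+\varepsilon p$, where $\nu(x_j)\to p$. Letting $\varepsilon\downarrow0$, we obtain

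$$p\in N,\quad\langle p,e\rangle\ge0,\quad\angle(d,e)<\theta\quad\Rightarrow\quad\langle F(x+d),e\rangle\ge0.\tag{2.4}$$

For $u$ on the unit circle of $a^\perp$, define

$$\tau(u)=u-\Big(\max_{p\in N}\frac{\langle p,u\rangle}{\langle p,a\rangle}\Big)a.\tag{2.5}$$

The function $\tau$ is continuous and nonzero. Moreover, $\langle p,\tau(u)\rangle\le0$ for $p\in N$, with equality exactly at the maximizers in (2.5).

*Step 1: the maximizer $p(u)$ is unique, and $\nu(x+s\tau(u))\to p(u)$ as $s\downarrow0$.* Write $\tau=\tau(u)$, and let $q\in N$ be a cluster point of $\nu(x+s\tau)$. By (2.4), applied with a maximizer $p$ and $e=\tau$, we have $\langle q,\tau\rangle\ge0$. Hence $\langle q,\tau\rangle=0$ and $q$ is a maximizer.

Suppose that there are two maximizers $p_1\neq p_2$. Choose $b_i\ne0$ orthogonal to $\tau$ and $p_i$, and so short that $\angle(\tau,\tau\pm b_i)<\theta$. By (2.4), $\langle q,\tau\pm b_i\rangle\ge0$. Thus the unit vector $q$ is orthogonal to the basis $\tau,b_1,b_2$, which is impossible.

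*Step 2: $p(u)$ is locally constant.* Write $p=p(u)$, $\tau=\tau(u)$ and $\tau'=\tau(u')$. If $u'$ is near $u$, both $2\tau'-\tau$ and $3\tau-2\tau'$ make an angle less than $\theta/2$ with $\tau$. Let $e\perp p$ satisfy $\angle(e,\tau)<\theta/2$, and let $\varepsilon>0$ be small. By Step 1, for all small $s>0$,

$$\langle F(x+s\tau),e+\varepsilon p\rangle>0,\qquad\langle F(x+3s\tau),-e+\varepsilon p\rangle>0.$$

By (1.4), $\langle F(x+2s\tau'),\pm e+\varepsilon p\rangle>0$ for both signs. Letting $s\downarrow0$ and then $\varepsilon\downarrow0$ gives $\langle p(u'),e\rangle=0$. The admissible vectors $e$ form a nonempty open subset of $p^\perp$, so $p(u')=p$.

The circle is connected, so a single $p$ is the maximizer for all $u$. Using both $u$ and $-u$, we get $q/\langle q,a\rangle=p/\langle p,a\rangle$ for every $q\in N$. Hence $N=\{p\}$. □

**Proposition 2.1** *Let $F(x_0)=0$ and $\delta(F)>0$. If $\dim H\le2$, assume that $F$ is continuous. Then for each nonempty closed convex set $A$, the problem $\mathrm{VI}(F,A)$ has exactly one solution $S(A)$, and*

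$$\|S(A)-x_0\|\le\operatorname{dist}(x_0,A)/\delta(F).\tag{2.6}$$

**Proof** We claim that

$$\langle F(x+te),e\rangle\ge0\ \text{ for all }t\in(0,1]\quad\Rightarrow\quad\langle F(x),e\rangle\ge0.\tag{2.7}$$

This is clear if $F$ is continuous or $x=x_0$. Otherwise, take a three-dimensional subspace $E$ containing $e$ and $x-x_0$. The mapping $z\mapsto P_EF(x_0+z)$ on $E$ vanishes at $0$ and satisfies (1.4). Lemma 2.1 now gives (2.7).

For bounded $A$ we use the standard Minty argument; compare [2]. The sets

$$M(y)=\{x\in A:\langle F(y),y-x\rangle\ge0\},\qquad y\in A,$$

are weakly compact. If $x$ is a convex combination of $y_1,\dots,y_n\in A$, then $\langle F(x),y_i-x\rangle\ge0$ for some $i$, and $x\in M(y_i)$ by (1.4). By the Knaster–Kuratowski–Mazurkiewicz lemma and compactness, some $x$ belongs to every $M(y)$. By (2.7) with $e=y-x$, this $x$ solves $\mathrm{VI}(F,A)$.

For general $A$, let $v=P_A[x_0]$ and $r>\|v-x_0\|/\delta(F)$. Let $y$ solve the problem on $A\cap\overline B(x_0,r)$. The vector $e=y-v$ satisfies $\langle F(x_0),e\rangle=0\ge\langle F(y),e\rangle$, so

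$$\delta(F)\|y-x_0\|\le\|y-x_0-e\|=\|v-x_0\|.$$

Thus $y$ is interior to the ball, and by convexity it solves $\mathrm{VI}(F,A)$. Uniqueness follows from (2.3). □

### 2.2 Existence and uniqueness

A *moving segment* is a mapping $K(x)=c(x)+[0,e]$, where $e$ is a fixed vector and $c$ is continuous and affine. Its constant is the Lipschitz constant of $c$.

**Theorem 2.2** *Let $F:H\to H$ be any mapping, assumed continuous if $\dim H\le2$, and let $0<\delta\le1$. The following statements are equivalent.*

(a) *Problem (1.1) has exactly one solution for every $K$ satisfying (1.3) with some $\ell<\delta$.*

(b) *$F$ has a zero, and (1.1) has at most one solution for every moving segment with constant less than $\delta$.*

(c) *$F$ has a zero and $\delta(F)\ge\delta$.*

*If these hold and $K$ is as in* (a)*, then the iterates $x^{n+1}=S(K(x^n))$ approach the solution $x^*$ from any $x^0$, with*

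$$\|x^n-x^*\|\le(\ell/\delta(F))^n\|x^0-x^*\|.$$

**Proof** (a)⇒(b). Moving segments satisfy (1.3), and a solution for $K\equiv H$ is a zero of $F$.

(b)⇒(c). We use a rank-one displacement, as do the linear examples of [20]. Suppose that (1.4) fails for $x,y,e$, and put $d=y-x\neq0$. Choose a linear functional $\varphi$ of norm $1/\|d\|$ with $\varphi(d)=1$. Let

$$K(z)=x+\varphi(z-x)(d-e)+[0,e].$$

This moving segment has constant $\|d-e\|/\|d\|<\delta$. We have $K(x)=[x,x+e]$ and $K(y)=[y-e,y]$, so both $x$ and $y$ solve (1.1). This contradicts (b).

(c)⇒(a). By Proposition 2.1, the mapping $x\mapsto S(K(x))$ is defined on $H$. Its fixed points are the solutions of (1.1). By (2.3), it is a contraction with constant $\ell/\delta(F)$. □

The next proposition estimates $\delta(F)$ for the familiar classes of operators.

**Proposition 2.2**

(a) *$\delta(hF)=\delta(F)$ for every function $h:H\to(0,\infty)$.*

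(b) *For $0<\delta\le1$, one has $\delta(F-f)\ge\delta$ for all $f\in H$ if and only if $F$ is injective and $\delta$-monotone.*

(c) *If $F(x)=Qx+q$ with $Q$ bounded, linear and coercive, then $\delta(F)=\cos Q$.*

(d) *If $F$ is $L$-Lipschitz and $\gamma$-strongly pseudomonotone on $H$, then $\delta(F)\ge\gamma/L$.*

(e) *If $F$ is the $L$-Lipschitz gradient of a $\gamma$-strongly convex function, then $\delta(F)\ge2\sqrt{\gamma L}/(\gamma+L)$.*

**Proof** Part (a) is immediate from the definition. Every $e$ admissible for $\omega_F(x,y)$ satisfies $\langle F(y)-F(x),e\rangle\le0$. Hence

$$\langle F(y)-F(x),y-x\rangle\le\omega_F(x,y)\|F(y)-F(x)\|.\tag{2.8}$$

If $F(x)=0$, then $\omega_F(x,y)$ equals $\langle F(y),y-x\rangle^+/\|F(y)\|$ when $F(y)\ne0$, and equals $0$ otherwise. Applied to $F-f$, with $f=F(x)$ for the necessity, these two facts give (b). They also give (c), on taking $x=-Q^{-1}q$.

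For (d), first note that $\gamma\le L$, by (1.2) at the zero of $F$ provided by Theorem 1.3. Let $d=y-x\ne0$ and $\langle F(x),e\rangle\ge0\ge\langle F(y),e\rangle$. If $\langle d,e\rangle\le0$, then $\|d-e\|\ge\|d\|$. Otherwise, let $e'$ be the positive multiple of $e$ with $e'-d\perp d$. Then

$$\gamma\|e'\|^2\le\langle F(x+e'),e'\rangle\le\langle F(x+e')-F(y),e'\rangle\le L\|e'-d\|\,\|e'\|.$$

Consequently

$$\frac\gamma L\le\frac{\|e'-d\|}{\|e'\|}=\sin\angle(d,e)\le\frac{\|d-e\|}{\|d\|}.$$

For (e), put $d=y-x$ and $g=F(y)-F(x)$. By [20, Lemma 3.4],

$$(\gamma+L)\langle g,d\rangle\ge\gamma L\|d\|^2+\|g\|^2\ge2\sqrt{\gamma L}\,\|g\|\,\|d\|,$$

and (b) applies. □

Thus Theorem 1.1(a) holds, with the same optimal constant, for strongly pseudomonotone mappings. Likewise, Theorem 1.1(b) holds for every $K$ satisfying (1.3).

An injective mapping $F$ is *quasisymmetric* if there is a homeomorphism $\eta$ of $[0,\infty)$ such that $\|z-y\|\le t\|x-y\|$ implies $\|F(z)-F(y)\|\le\eta(t)\|F(x)-F(y)\|$. Kovalev [12] proved that a nonconstant $\delta$-monotone mapping on a Hilbert space of dimension at least two is quasisymmetric. The converse for convex gradients on $\mathbb R^n$ goes back to [13].

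**Corollary 2.1** *Let $\dim H\ge2$, and let $F=\nabla\phi$ with $\phi$ convex and continuously differentiable. The following statements are equivalent.*

(a) *There is $\ell>0$ such that the QVI for $F-f$ has exactly one solution for every $f\in H$ and every $K$ satisfying (1.3).*

(b) *$F$ is a quasisymmetric bijection of $H$.*

**Proof** Under (a), Theorem 2.2 and Proposition 2.2(b) show that $F$ is bijective and $\delta$-monotone for some $\delta>0$. Kovalev's theorem gives (b).

Assume (b), and choose $t\in(0,1)$ with $\eta(t)\le1/2$. For $x\ne y$, put $g=F(y)-F(x)$ and

$$\psi(z)=\phi(z)-\phi(x)-\langle F(x),z-x\rangle\ge0.$$

On $\overline B(y,t\|y-x\|)$ we have $\|\nabla\psi-g\|\le\|g\|/2$. At $z=y-t\|y-x\|g/\|g\|$, this and convexity give

$$0\le\psi(z)\le\psi(y)-\tfrac t2\|y-x\|\,\|g\|\le\langle g,y-x\rangle-\tfrac t2\|y-x\|\,\|g\|.$$

So $F$ is $(t/2)$-monotone. Each $F-f$ has a zero, and (a) follows from Proposition 2.2(b) and Theorem 2.2. □

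**Example 2.1** For the mappings $F(x)=h(x)(Qx+q)$ of [17, Example 2.3], we have $\delta(F)=\cos Q$ for every positive $h$. For the first mapping of Example 1.1, this gives the threshold $\cos\operatorname{diag}(1,2)=2\sqrt2/3$.

For the second mapping, $F'(x)$ is self-adjoint with spectrum in $[\|x\|^2,3\|x\|^2]$. Hence $\langle F'(x)d,d\rangle\ge\frac{\sqrt3}2\|F'(x)d\|\,\|d\|$. Integration along segments gives (1.5). Since $F$ is bijective, it has a zero and $\delta(F)\ge\sqrt3/2$.

**Example 2.2** In the plane, continuity cannot be omitted from Theorem 2.2. Let $F(x)=(x_1+|x_2|\operatorname{sgn}x_1,\,x_2)$, with $\operatorname{sgn}0=0$. For $e\ne0$ with $e_1,e_2\ge0$, put $\tilde e=(e_1,(e_2-e_1)^+)$. Then $\angle(e,\tilde e)\le\pi/4$, and $\langle F(x),e\rangle$ has the sign of $\langle x,\tilde e\rangle$ whenever the latter is nonzero.

Therefore $\langle F(x),e\rangle\ge0\ge\langle F(y),e\rangle$ forces $\langle y-x,\tilde e\rangle\le0$. The other vectors $e$ are handled by reflection, and we get $\delta(F)\ge1/\sqrt2$. However, $F$ vanishes only at $0$ and is never a positive multiple of $(1,2)$. So the variational inequality on $\{x_1+2x_2\ge1\}$ has no solution.

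### 2.3 Existence when the constraint sets have a common point

Fix a nonempty closed convex set $C\subset H$. Let $\mathcal S$ be the set of bounded sequences $(x_n)$ in $C$ with $\inf_{n\ne m}\|x_n-x_m\|>0$. Define

$$\delta_e(F)=\inf_{(x_n)\in\mathcal S}\ \sup_{n\ne m}\frac{\omega_F(x_n,x_m)}{\|x_n-x_m\|},\qquad \ell_e(K)=\sup_{(x_n)\in\mathcal S}\ \inf_{n\ne m}\frac{D(K(x_n),K(x_m))}{\|x_n-x_m\|},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Then $\delta_e(F)\ge\delta(F)$, and (1.3) implies $\ell_e(K)\le\ell$. In finite dimensions $\mathcal S$ is empty, so the next theorem contains Theorem 1.2. Measures of noncompactness were used for QVIs earlier, for example in [14].

**Theorem 2.3** *Let $H$ be a real Hilbert space, and let conditions* (i)–(iv) *of Theorem 1.2 hold. If $\ell_e(K)<\delta_e(F)$, then (1.1) has a solution.*

**Proof** For $x\in C$, let $T(x)$ be the solution of $\mathrm{VI}(F,K(x))$ given by Theorem 1.3. We first check that $T$ is bounded and continuous, following the ideas of [17]. Let $L$ and $\gamma$ be the constants of $F$ on $C$.

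If $v$ is a common point, (1.2) gives $\gamma\|v-T(x)\|\le\|F(v)\|$. So $T$ maps $M=C\cap\overline B(v,\|F(v)\|/\gamma)$ into itself.

Next let $y=T(x)$, $y'=T(x')$ and $u=P_{K(x')}[y-F(y)]$. By (iv), $u\to y$ as $x'\to x$. By (1.2) and the characterization of the projection,

$$\gamma\|u-y'\|^2\le\langle F(u),u-y'\rangle,\qquad\langle u-y+F(y),u-y'\rangle\le0.$$

Subtracting gives $\gamma\|u-y'\|\le(L+1)\|u-y\|$. Hence $T$ is continuous.

Choose $\ell_e(K)<\ell'<\delta'<\delta_e(F)$. Let $B\subset M$, and let $x_n\in B$ be such that the points $y_n=T(x_n)$ have mutual distances at least $r>0$. By continuity, $(x_n)$ has no convergent subsequence, so we may assume $(x_n)\in\mathcal S$. By Ramsey's theorem, we can pass to a subsequence on which each of the inequalities

$$\omega_F(y_n,y_m)>\delta'\|y_n-y_m\|,\qquad D(K(x_n),K(x_m))<\ell'\|x_n-x_m\|$$

either holds for all $n\ne m$ or fails for all $n\ne m$. Failure is excluded by the definitions of $\delta_e$ and $\ell_e$. Theorem 2.1 now gives $\|x_n-x_m\|\ge r\delta'/\ell'$. Thus $\beta(T(B))\le(\ell'/\delta')\beta(B)$, and Theorem 1.4 yields a fixed point of $T$. □

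For a bounded coercive linear operator $Q$ on an infinite-dimensional space, let

$$\cos_eQ=\inf\Big\{\liminf_{n\to\infty}\frac{\langle Qh_n,h_n\rangle}{\|Qh_n\|}:\ \|h_n\|=1,\ h_n\rightharpoonup0\Big\}.$$

**Theorem 2.4** *Let $\dim H=\infty$ and $C=H$. Let $F=Q+G$ be Lipschitz and strongly pseudomonotone on $H$, where $Q$ is bounded, linear and coercive, and $G$ maps bounded sets to relatively compact sets. Then $\delta_e(F)=\cos_eQ$, and the following statements hold.*

(a) *If $K$ satisfies (1.3) with $\ell<\cos_eQ$ and its values have a common point, then (1.1) has a solution.*

(b) *For every $\ell>\cos_eQ$ there is a moving set $K(x)=c(x)+K_0$, with $c$ $\ell$-Lipschitz, whose values have a common point and for which (1.1) has no solution.*

**Proof** Let $(x_n)\in\mathcal S$. Pass to a subsequence such that $x_n$ converges weakly and $G(x_n)$ converges strongly. The vectors $d_n=x_{n+1}-x_n$ tend weakly to zero and are bounded away from zero, and

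$$F(x_{n+1})-F(x_n)=Qd_n+o(1).$$

By (2.8), $\delta_e(F)\ge\cos_eQ$, so (a) follows from Theorem 2.3. The reverse inequality follows from Theorem 2.3 once (b) is proved.

Let $L$ and $\gamma$ be the constants of $F$, and let $k$ be the Lipschitz constant in Lemma 1.1 for a separable Hilbert space. Choose $\ell_1>\cos_eQ$ and $s\in(0,1)$ with $\ell_1(1+sk)\le\ell$. Put $m=2s/k$. Take $x_0$ with $p=F(x_0)\ne0$. Scaling $F$ at the outset, we may assume $\|p\|=1$. Put $r=1/(2L)$. By compactness, there is a finite-dimensional subspace $U$ containing $p$ and $Qx_0$ such that

$$\operatorname{dist}(G(x),U)\le\gamma mr/2\quad\text{for }x\in\overline B(x_0,r).\tag{2.9}$$

We choose unit vectors $h_n$ recursively. Given $Y_n=U+\operatorname{span}\{h_j,Qh_j:j<n\}$, take

$$h_n\perp Y_n+Q^*Y_n\quad\text{with}\quad\langle Qh_n,h_n\rangle\le\ell_1\|Qh_n\|.$$

This is possible because projection onto a closed subspace of finite codimension changes a weakly null sequence by $o(1)$ in norm. The spaces $U$ and $\operatorname{span}\{h_n,Qh_n\}$, $n\ge1$, are mutually orthogonal. Set

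$$V=\overline{\operatorname{span}}\{h_n\},\qquad W=U\oplus\overline{\operatorname{span}}\{Qh_n\}.$$

The vectors $P_Wh_n$ are mutually orthogonal and have norm at most $\ell_1$. Hence $\|P_Wv\|\le\ell_1\|v\|$ for $v\in V$.

Let $P$ be the projection of $H$ onto the unit ball of $V$, and let $R$ be a $k$-Lipschitz retraction of this ball onto its sphere. The mapping $\Psi=(1-s)P-sR\circ P$ is $(1+sk)$-Lipschitz and takes values in the ball. By (1.6),

$$\|x-\Psi(x)\|\ge\|Px-\Psi(x)\|=s\|Px+R(Px)\|\ge m\quad\forall x\in H.\tag{2.10}$$

Define

$$u(x)=x_0+r\Psi\Big(\frac{x-x_0}r\Big),\qquad K_0=\{z:2\langle p,z\rangle\ge\|P_Wz\|\},\qquad K(x)=u(x)+K_0.$$

Since $p\in W$, we have $K_0+W^\perp=K_0$. Thus $K(x)=c(x)+K_0$ with $c=P_Wu$, which is $\ell$-Lipschitz. Since $V\perp p$, every $K(x)$ contains $x_0+rp$.

Suppose that $x$ solves (1.1). Put $u=u(x)$, $z=x-u\in K_0$ and $g=P_WF(u)$. Then $\|g-p\|\le Lr=1/2$, so

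$$\langle g,z\rangle\ge\langle p,z\rangle-\tfrac12\|P_Wz\|\ge0.$$

As $Qu\in W$, (2.9) gives $\|F(u)-g\|\le\gamma mr/2$. Finally $u\in K(x)$, so (1.2) yields

$$\gamma\|z\|^2\le-\langle F(u),z\rangle\le\langle g-F(u),z\rangle\le\tfrac12\gamma mr\|z\|.$$

This contradicts the bound $\|z\|\ge mr$, which follows from (2.10). □

For the class of operators in [17,18], we obtain the following answer.

**Corollary 2.2** *Let $\dim H=\infty$, $0<\gamma\le L$ and $\ell\ge0$. Consider all problems (1.1) in which $F$ is $L$-Lipschitz and $\gamma$-strongly pseudomonotone on $H$, $K$ satisfies (1.3), and the values of $K$ have a common point. All these problems are solvable if and only if $\ell\le\gamma/L$.*

**Proof** Let $\ell\le\gamma/L$. By Theorem 1.3, $F$ has a zero. By Proposition 2.2(d), (2.3) and (2.6), the mapping $x\mapsto S(K(x))$ is nonexpansive and has bounded range. Browder's fixed point theorem gives a solution.

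If $\ell>\gamma/L$, apply Theorem 2.4(b) to $F=Q=\gamma I+\sqrt{L^2-\gamma^2}\,J$, where $J$ is orthogonal and skew-adjoint. Here $\cos_eQ=\gamma/L$. □

**Example 2.3** The two thresholds can be far apart. Let $H=H^1_0(\Omega)$, with $\Omega$ bounded and the Dirichlet inner product. For a constant vector $b$ and $f\in L^2(\Omega)$, let

$$\langle F(u),v\rangle=\int_\Omega\big(\nabla u\cdot\nabla v+(b\cdot\nabla u)v-fv\big).$$

The linear part of $F$ is $I+B$, with $B$ compact and skew-adjoint. Thus $\delta(F)=(1+\|B\|^2)^{-1/2}$, which tends to zero as $|b|\to\infty$. On the other hand, $\delta_e(F)=1$ for every $b$.

Condition (1.3) is hard to verify, and it would be convenient to use the Hausdorff distance $d_H$ instead. In infinite dimensions this fails for every nonzero continuous operator.

**Theorem 2.5** *Let $\dim H=\infty$ and $\varepsilon>0$. Let $F$ be continuous at some point where it does not vanish. Then there is $K$ with bounded closed convex values having a common point, such that $x\mapsto P_{K(x)}[z]$ is continuous for every $z$,*

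$$d_H(K(x),K(y))\le\varepsilon\|x-y\|\quad\forall x,y\in H,$$

*and (1.1) has no solution.*

**Proof** We may assume that the point is $0$ and that $p=F(0)$ is a unit vector. Let $P$ be the projection onto the unit ball of $V=p^\perp$, and let $R$ be a $k$-Lipschitz retraction of this ball onto its sphere. Put $\sigma=\min\{1,\varepsilon/k\}$. Choose $r>0$ such that $\|F(x)-p\|\le\sigma/(2k^2)$ for $\|x\|\le2r$. With $n(x)=R(P(x/r))$, define

$$K(x)=\{v+tp:\ v\in V,\ \|v\|\le r,\ \sigma\langle n(x),v\rangle\le t\le r\}.$$

Each $K(x)$ contains $0$. Adjusting only the coordinate $t$, we find

$$d_H(K(x),K(y))\le\sigma r\|n(x)-n(y)\|\le\varepsilon\|x-y\|.$$

The projections are continuous by the standard estimate

$$\|P_A[z]-P_B[z]\|^2\le(\operatorname{dist}(z,A)+\operatorname{dist}(z,B))\,d_H(A,B).$$

Suppose that $x=v+tp$ solves (1.1). Then $\|x\|\le2r$ and $n=n(x)=R(v/r)$. The point $y=-rn-\sigma rp$ lies in $K(x)$, and $\|y-x\|\le3r$. Hence

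$$0\le\langle F(x),y-x\rangle\le-\sigma r-\sigma\langle n,v\rangle+\frac{3\sigma r}{2k^2}.$$

It follows that $\|v/r+n\|^2\le2+2\langle n,v\rangle/r\le3/k^2$, contrary to (1.6). □

### 2.4 Banach spaces

Problem (1.1) and moving sets make sense in a real Banach space $X$, with $F:X\to X^*$. One might hope for an analogue of Theorem 1.1 for suitable operators, such as the $p$-Laplacian. Our last result rules this out for all operators at once, unless $X$ is isomorphic to a Hilbert space.

**Theorem 2.6** *Let $X$ be a real Banach space and $0<\delta\le1$.*

(a) *Suppose that, for some mapping $F:X\to X^*$, problem (1.1) has at most one solution for every moving segment with constant less than $\delta$. Then $X$ has an inner product norm $|\cdot|$ with $\|x\|\le|x|\le(15/\delta)\|x\|$.*

(b) *If $X$ has an inner product norm with $\|x\|\le|x|\le\|x\|/\delta$, then there is a linear $F$ for which (1.1) has exactly one solution for every moving set with Lipschitz constant less than $\delta$.*

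**Proof** For (b), let $F$ be the Riesz mapping of $|\cdot|$. The displacement $c$ is a contraction for $|\cdot|$, and the identity has threshold $1$. So Theorem 2.2 applies.

For (a), the proof of (b)⇒(c) in Theorem 2.2 shows that (1.4) holds in the norm of $X$. It suffices to construct the required norm on each finite-dimensional subspace $E$ with $\dim E\ge2$. Indeed, a pointwise limit along an ultrafilter on the directed set of these subspaces preserves both bounds and the parallelogram law; compare [9]. We regard $F$ as a mapping from $E$ to $E^*$. It still satisfies (1.4), so it has at most one zero.

*Step 1: a point at which the direction of $F$ is continuous.* For $e\in E\setminus\{0\}$, let

$$Z_e=\{x\in E:\langle F(x),e\rangle\ge0\},\qquad U_e=\{d\in E:\|d-se\|<\delta\|d\|\text{ for some }s>0\}.$$

The set $U_e$ is an open cone containing $e$, and $Z_e+U_e\subset Z_e$ by (1.4). Hence $\overline{Z_e}+U_e\subset\operatorname{int}Z_e$, so $\partial Z_e$ is nowhere dense. By Baire's theorem, there is $x_0$ with $F(x_0)\neq0$ that lies outside $\partial Z_e$ for all $e$ in a countable dense set.

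Let $p=F(x_0)/\|F(x_0)\|$, and let $q$ be a cluster point of $F(x)/\|F(x)\|$ as $x\to x_0$. For $e$ in the dense set, $\langle p,e\rangle>0$ implies $x_0\in\operatorname{int}Z_e$, and hence $\langle q,e\rangle\ge0$. Therefore $q=p$.

*Step 2: reduction to a linear operator.* Let $\Pi=\ker p$, and choose a unit vector $v\in E$ with $\langle p,v\rangle=1$. Fix $0<\varepsilon<\delta/2$ and put $\delta'=\delta-2\varepsilon$. By Step 1, on a small ball about $0$ in $\Pi$ the mapping

$$G(h)=\frac{F(x_0+h)|_\Pi}{\langle F(x_0+h),v\rangle}\in\Pi^*$$

has a positive denominator and satisfies $\|G(h)\|\le\varepsilon$.

Take $h\ne h'$ in this ball, and put $d=h'-h$ and $g=G(h')-G(h)$. Let $e'\in\Pi$ satisfy $\langle g,e'\rangle\le0$, and set $e=e'-\langle G(h),e'\rangle v$. Then

$$\langle F(x_0+h),e\rangle=0\ge\langle F(x_0+h'),e\rangle.$$

By (1.4), $\|d-e'\|\ge\delta\|d\|-\varepsilon\|e'\|$. Treating the cases $\|e'\|\le2\|d\|$ and $\|e'\|>2\|d\|$ separately, we get $\|d-e'\|\ge\delta'\|d\|$. As this holds for all such $e'$,

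$$\langle g,d\rangle\ge\delta'\|g\|\,\|d\|>0.\tag{2.11}$$

In particular, $G$ is monotone. It is therefore continuous almost everywhere (see [15]), and so measurable. Convolution with a smooth probability density of small support preserves (2.11) on a smaller ball. The smoothed mapping is nonconstant, so at some point it has a derivative $A\ne0$, and

$$\langle Ah,h\rangle\ge\delta'\|Ah\|\,\|h\|\quad\forall h\in\Pi.\tag{2.12}$$

*Step 3: the norm.* By (2.12), $[h]=\langle Ah,h\rangle^{1/2}$ is a nonzero seminorm on $\Pi$ that satisfies the parallelogram law. Let $\|h\|=\|w\|=1$, $[w]>0$ and $t>0$. One of the vectors $u=h\pm tw$ has $\|u\|\ge1$. For this $u$, (2.12) gives

$$t[w]^2\le t\|Aw\|\le\|Au\|+\|Ah\|\le\frac{([h]+t[w])^2+[h]^2}{\delta'}.$$

Small values of $t$ show that $[h]>0$. The choice $t=[h]/[w]$ then gives $[w]\le5[h]/\delta'$. After multiplying $[\cdot]$ by a constant, we have $\|h\|\le[h]\le(5/\delta')\|h\|$ on $\Pi$.

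Write $x\in E$ as $h+tv$ with $h\in\Pi$. Then $|t|\le\|x\|$ and $\|h\|\le2\|x\|$. The inner product norm $|x|=(2[h]^2+2t^2)^{1/2}$ satisfies

$$\|x\|\le|x|\le(\sqrt{202}/\delta')\|x\|.$$

For small $\varepsilon$, the last constant is below $15/\delta$. □

**Example 2.4** The spaces $\ell^p$, $L^p(0,1)$ and $W^{1,p}_0(\Omega)$ with $1<p<\infty$, $p\ne2$, are not isomorphic to Hilbert spaces. On each of them, for every operator $F$ and every $\ell>0$, some moving segment with constant less than $\ell$ gives at least two solutions of (1.1).
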